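\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Monte Carlo algorithm for an entry of the action of a matrix exponential, with matching lower bounds on the number of row accesses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilevel Monte Carlo method of Acebr\'on, Herrero and Monteiro estimates one entry of $e^{\beta A}u$ at cost $O(\eps^{-2})$. We give an unbiased algorithm, valid for every real matrix, that is optimal in the following sense. On every class of matrices of unrestricted dimension defined by conditions on the off-diagonal magnitudes in each row, its worst-case expected number of row accesses is the least possible, up to an absolute constant factor and an additive term $K=O(1+\tau+\log(1/\eps))$. The algorithm is not told the class. Here $\tau$ bounds $\beta$ times the off-diagonal absolute row sums, and $\eps$ is the root mean square error relative to $e^{\beta\mu}\|u\|_\infty$, where $\mu$ is a given bound on the logarithmic maximum norm of $A$. The number of accesses is always $O((1+\tau)\eps^{-2})$. For rows with a fixed $\ell^p$ bound, $0<p\le1$, the optimal order is $\eps^{-2p/(2-p)}$. For rows with at most $s\ge2$ off-diagonal entries we determine the optimal order in $s$, $\tau$ and $\eps\le1/40$ jointly; it is $\eps^{-o(1)}$ for fixed $s$ and $\tau$. The operation count, in exact arithmetic, exceeds the access bound by a factor of order $K$ plus the logarithm of the row length.
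\end{abstract}

\section{Introduction}

Many computations with a matrix exponential need only a small part of the result. A transient probability of a Markov chain, the value of a semi-discretized parabolic equation at one node, and the communicability of one vertex of a network all have the form
\[
x=(e^{\beta A}u)_i .
\]
Krylov and Taylor methods \cite{AlMohy} produce the whole vector, at a cost that grows with the dimension. Local deterministic methods \cite{Kloster} avoid this, but the number of rows they read can grow exponentially with the degree of the polynomial used.

Probabilistic methods offer a different compromise. Acebr\'on \cite{Acebron} represented $x$ through a continuous-time Markov chain on the indices of the matrix, combined with a splitting formula. Acebr\'on, Herrero and Monteiro \cite{AHM} extended the representation to arbitrary matrices and lowered its complexity from $O(\eps^{-5/2})$ to $O(\eps^{-2})$ by the multilevel technique \cite{Giles}. Their constant contains the mean number of jumps of the chain, which is at most the parameter $\tau$ of the abstract. Later random-walk methods for matrix functions \cite{Guidotti,Cifuentes} keep the rate $\eps^{-2}$.

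Faster rates are known for related problems. They come from treating large contributions exactly and sampling the rest. This idea appears in particle filtering \cite{Fearnhead} and in estimators of transition probabilities and heat kernels \cite{Banerjee,Yang}. The closest result to ours is that of Weare and Webber \cite{Weare}. For contractive linear systems they prove a dimension-independent upper bound that beats the Monte Carlo rate when the entries of a majorant of the solution decay. Lower bounds are known for sparse linear systems \cite{Andoni}, for functions of sparse Hermitian matrices of bounded spectral norm \cite{Montanaro}, and for PageRank, where tight bounds \cite{Cui} and instance optimality up to logarithms on certain graph classes \cite{Thorup} have been proved. To our knowledge, the optimal cost of the problem of \cite{AHM} has not been determined.

Our main contribution is a single algorithm that attains it, with cost measured in row accesses and error normalized as in the abstract. For every matrix, the expected cost is within an absolute constant factor, plus $O(K)$, of a lower bound that holds even for algorithms that know the Markov chain in advance. That bound is taken over matrices assembled from copies of the rows of the generator. Optimality on every class defined by row magnitudes follows (Theorem~\ref{main}). For rows bounded in $\ell^p$ with $p<1$, the resulting exponent $2p/(2-p)$ is smaller than the exponent $2$ of \cite{AHM} and smaller than that of any deterministic method. For sparse rows we obtain a formula that is sharp in all parameters. It also shows that the order $\tau\eps^{-2}$ cannot be lowered for unrestricted rows when $\tau\ge1$.

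Several ingredients are classical. The expansion over paths is that of \cite{Albash}, and sampling a tree along one branch goes back to Knuth \cite{Knuth}. Weights proportional to the square root of the cost are familiar from \cite{Giles,Rhee}, and the lower bound ends with Le Cam's two-point method. The new ingredient is the threshold equation \eqref{omega}. The algorithm can solve it from the rows already read, and the same equation produces the hard inputs.

Section~\ref{sec:desc} describes the representation and the cost model, and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:conv} proves the upper and lower bounds. Section~\ref{sec:perf} evaluates them on three families of matrices, and Section~\ref{sec:concl} discusses their limits.

\section{Mathematical description of the probabilistic method and of the cost}\label{sec:desc}

\subsection{Probabilistic method}

Let $A=(a_{jk})$ be a real $n\times n$ matrix and let $\beta>0$. Put
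\[
\lambda_j=\sum_{k\ne j}|a_{jk}|,\qquad d_j=a_{jj}+\lambda_j .
\]
As in \cite{AHM}, let $L$ be the Laplacian with $L_{jj}=\lambda_j$ and $L_{jk}=-|a_{jk}|$ for $k\neq j$. If $\mu\ge\max_jd_j$, replacing $A$ by $A-\mu I$ leaves $L$ unchanged and divides $x$ by $e^{\beta\mu}$. After this shift and a scaling of $u$, we assume throughout that
\begin{equation}\label{norm}
d_j\le0,\qquad \beta\lambda_j\le\tau,\qquad \|u\|_\infty\le1,\qquad 0<\eps<1,
\end{equation}
where $\tau>0$ is known.

A \emph{path} is a sequence $\gamma=(j_0,\dots,j_k)$ with $j_0=i$, $j_l\ne j_{l-1}$ and $a_{j_{l-1}j_l}\ne0$. Its depth is $|\gamma|=k$. The paths are the nodes of a tree with root $(i)$, and $\gamma\preceq\eta$ means that $\gamma$ is an initial segment of $\eta$. Iterating the variation of constants formula around the diagonal of $A$ gives the absolutely convergent series
\begin{equation}\label{series}
x=\sum_\gamma y_\gamma,\qquad
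y_\gamma=u_{j_k}\prod_{l=1}^k a_{j_{l-1}j_l}\;
\bigl(e^{a_{j_0j_0}t}*\dots*e^{a_{j_kj_k}t}\bigr)(\beta),
\end{equation}
where $*$ denotes convolution on $[0,\infty)$.

Let $r_\gamma>0$ be the same expression for the matrix $-L$ and the vector of ones. It is the probability that the chain with generator $-L$, started at $i$, passes through exactly the sequence $\gamma$ during $[0,\beta]$. Since $a_{jj}\le-\lambda_j$, we have $|y_\gamma|\le r_\gamma$. The probability that the sequence begins with $\gamma$ is
\[
T_\gamma=\sum_{\eta\succeq\gamma}r_\eta .
\]
It equals $1$ at the root. If $\gamma$ ends at $j$, its child ending at $k$ has
\begin{equation}\label{child}
T_{\gamma k}=(T_\gamma-r_\gamma)\,|a_{jk}|/\lambda_j .
\end{equation}
Hence $T_\gamma$ can be computed from the rows along $\gamma$.

Let $P_k$ be the probability that a Poisson variable of mean $\tau$ is at least $k$, and let $K$ be the least integer $K\ge2\tau$ with $P_K\le\eps$. The jump rates are at most $\tau/\beta$, and $P_{k+1}\le\tau P_k/(k+1)$. Therefore
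\begin{equation}\label{tail}
\sum_{|\gamma|=k}T_\gamma\le P_k,\qquad P_{K+m}\le2^{-m}\eps\quad(m\ge0),\qquad 1\le K\le2\tau+\log_2(1/\eps)+2 .
\end{equation}

\subsection{The cost of an algorithm}

An algorithm learns about its input by \emph{visiting} indices. In the lower bounds, one visit to any index $j$ reveals $u_j$ and the whole of row $j$. Our algorithm uses less: $u_j$, $a_{jj}$, $\lambda_j$, the largest entries of the row, and random samples from the others. We assume that each row is stored in order of magnitude, with cumulative sums. This preparation does not depend on $u,i,\beta,\eps$ and is not counted, just as the cost model of \cite{AHM} does not count the formation of $L$.

A matrix $A'$ is a \emph{lift} of $-L$ if there is a map $\phi$ from its indices to $\{1,\dots,n\}$ with two properties. Row $j'$ has diagonal entry $-\lambda_{\phi(j')}$. Moreover, $\phi$ maps the nonzero off-diagonal positions of row $j'$ bijectively onto those of row $\phi(j')$ of $-L$, preserving the entries.

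Consider the algorithms with root mean square error at most $\eps$ for every lift, every target index in $\phi^{-1}(i)$ and every vector bounded by $1$. We write
\[
\comp=\comp(L,i,\beta,\eps)
\]
for the infimum of their worst-case expected numbers of visits. These algorithms may be adaptive and biased, and they may depend on $L,i,\beta,\eps$ in any way.

A \emph{row class} is specified by a family of admissible multisets of positive numbers, each with sum at most $\tau/\beta$. It consists of all real square matrices satisfying \eqref{norm} in which the nonzero off-diagonal magnitudes of every row form an admissible multiset. Its \emph{complexity} is defined like $\comp$, with the worst case taken over the class, all $i$ and all $u$. A row class that contains $A$ contains every lift of $-L$. Its complexity is therefore at least $\comp(L,i,\beta,\eps)$.

\section{The algorithm}\label{sec:alg}

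Fix $0<\theta\le1$. The \emph{threshold} of a node $\eta$ is the unique positive solution $\omega_\eta$ of
\begin{equation}\label{omega}
\frac{\theta^2}{\omega_\eta^2}+\sum_{\gamma\prec\eta}\frac{\theta^2}{\max(T_\gamma,\omega_\eta)^2}=1 .
\end{equation}
The left side decreases continuously and strictly from $\infty$ to $0$, so the solution exists. It satisfies $\omega_\eta\ge\theta$, is the same for siblings, and increases along each path.

Call $\eta$ \emph{heavy} if $T_\eta\ge\omega_\eta$, and \emph{light} otherwise. Since $T$ decreases along paths, the heavy nodes form a subtree containing the root. It is finite by \eqref{tail}. Heavy nodes are summed exactly. Light nodes are explored by walkers, and a walker at $\eta$ carries the weight $\omega_\eta$. To visit a node means to visit its last index, and repeated visits are counted.

\medskip
\noindent\textbf{Algorithm 1} (one run with parameter $\theta$).
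\begin{enumerate}
\item Set $Y=0$ and traverse the heavy nodes from the root.
\item At a heavy node $\gamma$, add $y_\gamma$ to $Y$. If it has light children, let $m$ be the sum of their values of $T$ and let $\omega$ be their threshold. Make $\lceil m/\omega\rceil$ independent trials. With probability $m/(\omega\lceil m/\omega\rceil)$, a trial places a walker on a light child, chosen with probability proportional to $T$.
\item A walker at $\eta$ does exactly one of the following, independently of the other walkers.
\begin{itemize}
\item With probability $r_\eta/T_\eta$ it adds $\omega_\eta y_\eta/r_\eta$ to $Y$ and stops.
\item With probability $(T_{\eta'}/T_\eta)(\omega_\eta/\omega_{\eta'})$ it moves to the child $\eta'$.
\item With the remaining probability it stops and adds nothing.
\end{itemize}
\item Return $Y$.
\end{enumerate}

The parameter $\theta$ is chosen by pilot runs. Put $\theta_g=2^{-g}\eps$, and let $g_0$ be the least integer with $4^{g_0}\ge K$.

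\medskip
\noindent\textbf{Algorithm 2} (estimate of $x$ with accuracy $\eps$).
\begin{enumerate}
\item For $g=g_0,g_0+1,\dots$, make an independent run with parameter $\theta_g$, and abort it if it needs more than $4^g$ visits. Let $G$ be the first $g$ whose run is not aborted.
\item Return the mean of $M$ new independent runs with parameter $\theta_G$. The absolute constant $M$ is fixed in Lemma~\ref{select}.
\end{enumerate}

We count operations in exact real arithmetic, including exponentials and square roots. At depth $k$, the convolution in \eqref{series} is an exponential polynomial with $k+1$ coefficients. One more convolution amounts to solving $f'-zf=h$ with $f(0)=0$, which updates the coefficients in $O(k+1)$ operations. Equation \eqref{omega} is piecewise linear in $\omega_\eta^{-2}$, with breakpoints already sorted, and takes $O(k+1)$ operations too. By \eqref{child}, locating the heavy children or drawing a light one is a binary search. A visit at depth $k$ thus costs $O(k+1+\log(1+\Delta))$ operations, where $\Delta$ is the largest number of nonzero entries in a row. A node with two or more trials has success probability above $1/2$, so failed trials do not change this order in expectation.

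\section{Convergence and computational complexity of the algorithm}\label{sec:conv}

All implied constants in this section are absolute. Define
\[
W_\gamma=\max(T_\gamma,\omega_\gamma),\qquad
\Sigma_\eta=\sum_{\gamma\preceq\eta}\frac1{\max(T_\gamma,\omega_\eta)},\qquad
C(\theta)=\sum_\gamma\frac{T_\gamma}{W_\gamma},\qquad
S(\theta)=\sum_\eta r_\eta\Sigma_\eta .
\]
By \eqref{tail}, $C(\theta)\le(1+\tau)/\theta$. The quantity $C$ will be the cost of a run, and $S$ will govern the lower bound. In $C$ each node uses its own threshold, whereas in $S$ it uses the threshold at the end of the path. The first lemma shows that this hindsight is worth at most a factor $3$.

\begin{lemma}\label{path}
Every node satisfies $\theta\Sigma_\eta\le\sqrt{|\eta|+1}$, and every light node satisfies $\omega_\eta\le\theta^2\Sigma_\eta$. Moreover,
\[
S(\theta)\le C(\theta),\qquad C(\theta')\le3\,\frac{\theta}{\theta'}\,S(\theta)\quad\text{for }0<\theta'\le\theta .
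\]
\end{lemma}

\begin{proof}
Equation \eqref{omega} gives
\begin{equation}\label{unit}
\sum_{\gamma\preceq\eta}\frac{\theta^2}{\max(T_\gamma,\omega_\eta)^2}\le1,
\end{equation}
with equality if $\eta$ is light. The first claim follows by Cauchy--Schwarz. For light $\eta$, the left side of \eqref{unit} is at most $\theta^2\Sigma_\eta/\omega_\eta$, which gives the second.

Since $T_\gamma=\sum_{\eta\succeq\gamma}r_\eta$, we have
\begin{equation}\label{Cpath}
C(\theta)=\sum_\eta r_\eta\sum_{\gamma\preceq\eta}\frac1{W_\gamma}.
\end{equation}
Thresholds increase along paths, so $S(\theta)\le C(\theta)$.

Let primes refer to the parameter $\theta'$. Take any $b$ nodes on one path and apply \eqref{unit} at the deepest of them. The denominators belonging to these $b$ nodes are at most the square of their largest $W'$, so that largest value is at least $\theta'\sqrt b$. Applied to subsets, this shows that the $l$-th smallest value of $W'$ is at least $\theta'\sqrt l$. The $b$ nodes therefore satisfy
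\[
\sum\frac1{W'_\gamma}\le\frac{2\sqrt b}{\theta'} .
\]

Now fix $\eta$. The nodes $\gamma\preceq\eta$ with $T_\gamma\ge\omega_\eta$ have $1/W'_\gamma\le1/T_\gamma$, so they contribute at most $\Sigma_\eta$ to $\sum_{\gamma\preceq\eta}1/W'_\gamma$. Suppose there are $b\ge1$ others. Then $\eta$ is light for $\theta$, and \eqref{unit} gives $b\le\omega_\eta^2/\theta^2$. These nodes contribute at most
\[
\frac{2\omega_\eta}{\theta\theta'}\le2\,\frac{\theta}{\theta'}\,\Sigma_\eta .
\]
Inserting both bounds in \eqref{Cpath} for $\theta'$ completes the proof.
\end{proof}

\begin{lemma}\label{run}
Algorithm 1 makes $C(\theta)$ visits in expectation. Its output has mean $x$ and variance at most $\theta^2C(\theta)$.
\end{lemma}

\begin{proof}
Each heavy node is visited once. The expected number of walkers at a light node $\eta$ is $T_\eta/\omega_\eta$. This holds by step 2 if the parent is heavy, and by step 3 and induction otherwise. Summing over the nodes gives $C(\theta)$.

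The expected number of walkers that add a term at $\eta$ is $r_\eta/\omega_\eta$. Their expected contribution is $y_\eta$, so $\E Y=x$. The trials are independent, and each adds at most one term. A term added at $\eta$ has modulus at most $\omega_\eta$. Hence, by Lemma~\ref{path},
\[
\operatorname{Var}Y\le\sum_{\eta\text{ light}}r_\eta\omega_\eta\le\theta^2S(\theta)\le\theta^2C(\theta).\qedhere
\]
\end{proof}

Put $t_g=4^{-g}C(\theta_g)$. A run with parameter $\theta_g$ has variance at most $\eps^2t_g$, and Lemma~\ref{path} gives
\begin{equation}\label{decay}
t_{g'}\le3\cdot2^{g-g'}t_g\qquad(g'\ge g).
\end{equation}
Let $g_*$ be the first $g\ge g_0$ with $t_g\le1600$.

\begin{lemma}\label{select}
For a suitable absolute constant $M$, Algorithm 2 is unbiased and has variance at most $\eps^2$. In expectation it makes $O(4^{g_*})$ visits and $O((K+\log(1+\Delta))4^{g_*})$ operations.
\end{lemma}

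\begin{proof}
We first show that the pilots rarely stop too early. In a complete run with parameter $\theta_g$, let $X$ count the visits at depth less than $K$. It is a sum of independent terms in $[0,K]\subset[0,4^g]$, one for each heavy node and one for each trial. By \eqref{tail}, deeper visits have mean at most $2\eps/\theta_g=2\cdot2^g$. Hence $\E X\ge(t_g-2)4^g$. Using $e^{-z}\le1-z/2$ on $[0,1]$, we get
\[
\Prob(G=g)\le\Prob(X\le4^g)\le e\,\E e^{-X/4^g}\le e^{2-t_g/2}.
\]
For $g_0\le g<g_*$, the inequality $t_{g_*-1}>1600$ and \eqref{decay} give $t_g\ge2^{g_*-g}$. Thus $\sum_{g<g_*}t_g\Prob(G=g)=O(1)$.

For $g\ge g_*$ we have $t_g\le4800\cdot2^{g_*-g}$. By Markov's inequality, pilot $g$ is aborted with probability at most $t_g$. The pilots are independent, so
\[
\Prob(G>g_*+m)\le\prod_{l=0}^m\min(1,4800\cdot2^{-l}),
\]
which decreases faster than any geometric sequence. Together, these estimates give
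\[
\E t_G\le c_1,\qquad \E\bigl[4^G(1+t_G)\bigr]=O(4^{g_*}),
\]
with $c_1$ absolute.

Take $M=\lceil c_1\rceil$. Given $G$, the output has mean $x$ and variance at most $\eps^2t_G/M$. This proves the first claim. The pilots make at most $\frac43 4^G$ visits, and the final runs make $M4^Gt_G$ in conditional expectation. This proves the bound on visits.

A visit at depth less than $K$ costs $O(K+\log(1+\Delta))$ operations. In a run with parameter $\theta_g$, the depths of the other visits have expected sum at most $\theta_g^{-1}\sum_{k\ge K}kP_k=O(2^gK)$. The operation count follows.
\end{proof}

We turn to the lower bound. The \emph{unfolding} $U_D$ is the following lift of $-L$. Its indices are the paths of depth less than $D$, together with one copy of $\{1,\dots,n\}$ that carries the matrix $-L$. The row of a path ending at $j$ has the entries of row $j$ of $-L$. Its off-diagonal entries point to the children of the path, or to the corresponding indices of the copy if the depth is $D-1$. We take the root as target and set $u=0$ on the copy, so that
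\begin{equation}\label{unfold}
x=\sum_{|\eta|<D}r_\eta u_\eta .
\end{equation}
An algorithm on $U_D$ is \emph{local} if it visits a path other than the root only after visiting its parent.

\begin{lemma}\label{local}
Suppose an algorithm has root mean square error at most $\eps$ and makes at most $N$ expected visits on all lifts of $-L$. Then, for each $D$, there is a local algorithm on $U_D$ that always makes at most $100N$ visits and, for every $u$ as above with $\|u\|_\infty\le1$, has error at most $10\eps$ with probability at least $0.97$.
\end{lemma}

\begin{proof}
Form the direct sum of $U_D$ and $R$ further copies of $-L$, with $u=0$ on these copies. Label its indices by a uniformly random permutation. The result is a lift.

The local algorithm draws the permutation and simulates the given algorithm, answering visits to the further copies itself. Call a label \emph{seen} if it is the target, has been visited, or has occurred in a visited row. The simulation gives up if more than $100N$ visits are requested, or if a requested unseen label belongs to $U_D$. A path other than the root occurs off the diagonal only in the row of its parent, so the simulation is local.

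Given the history, unseen labels are assigned uniformly to the unseen indices. At most $1+100N(n+1)$ labels are ever seen. The probability of giving up for the second reason therefore tends to zero as $R\to\infty$, uniformly in $u$. Choose $R$ so that it is at most $0.01$. By Markov's inequality, the given algorithm exceeds $100N$ visits with probability at most $0.01$, and exceeds the error $10\eps$ with probability at most $0.01$.
\end{proof}

\begin{lemma}\label{lower}
\textup{(a)} If $g\ge g_0$ and $t_g>1600$, then $\comp\ge4^g/200$.

\textup{(b)} If $\eps\le1/40$ and $\beta\lambda_j=\tau$ for all $j$, then $\comp\ge K/600$.
\end{lemma}

\begin{proof}
Let $N$ be as in Lemma~\ref{local}.

(a) Write $B=4^g\ge K$, $\delta=2^{-g}$ and $\theta=\theta_g=\delta\eps$. By Lemma~\ref{path} and \eqref{tail},
\[
\sum_{|\eta|\ge K}r_\eta\Sigma_\eta\le\frac{\eps}{\theta}\sum_{m\ge0}2^{-m}\sqrt{K+m+1}\le4\cdot2^g\sqrt K\le4B .
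\]
Since $S(\theta)\ge C(\theta)/3>1600B/3$, the number
\[
t=B^{-1}\sum_{|\eta|<K}r_\eta\Sigma_\eta
\]
is at least $500$.

We define two distributions $\Prob_+$ and $\Prob_-$ of the vector $u$ on $U_K$. Attach to the paths of depth less than $K$ independent Gaussian variables $\xi_\gamma$, with variance $1$ and common mean $+\delta$ or $-\delta$. Set
\[
u_\eta=\sin\Bigl(\sum_{\gamma\preceq\eta}\alpha_{\gamma\eta}\xi_\gamma\Bigr),\qquad
\alpha_{\gamma\eta}=\frac{\theta}{\max(T_\gamma,\omega_\eta)} .
\]

The argument of the sine is Gaussian. Its variance $\sigma^2$ is at most $1$ by \eqref{unit}. Its mean is $\pm m_\eta$, where $m_\eta=\delta\theta\Sigma_\eta\le\delta\sqrt K\le1$. Therefore
\[
\E_+u_\eta=-\E_-u_\eta=e^{-\sigma^2/2}\sin m_\eta\ge m_\eta/2 .
\]
By \eqref{unfold}, $\E_\pm x=\pm\bar x$ with $\bar x\ge\delta\theta Bt/2=\eps t/2$.

For the fluctuations, put $b_\gamma=\sum_{\eta\succeq\gamma,\,|\eta|<K}r_\eta\alpha_{\gamma\eta}$. Then $|\partial x/\partial\xi_\gamma|\le b_\gamma$. Also $b_\gamma\le\theta$, because $\alpha_{\gamma\eta}\le\theta/T_\gamma$, and $\sum_\gamma b_\gamma=\theta Bt$. The Gaussian Poincar\'e inequality, $\operatorname{Var}f\le\E|\nabla f|^2$ for independent Gaussian variables of unit variance \cite{BLM}, gives
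\[
\operatorname{Var}_\pm x\le\sum_\gamma b_\gamma^2\le\theta^2Bt=\eps^2t .
\]
Thus $x$ lies within $10\eps\sqrt t$ of its mean with probability at least $0.99$. For $t\ge500$ we have $t/2>10\sqrt t+10$. The sign of the output of the local algorithm therefore identifies the distribution with probability at least $0.96$ in both cases.

Reveal $\xi_\gamma$ to the local algorithm at its first visit to $\gamma$. This determines $u_\gamma$, because all ancestors have been visited. Each newly revealed variable is independent of the history, with law $\mathcal N(\pm\delta,1)$. By the chain rule, the Kullback--Leibler divergence between the two laws of the transcript is at most $2\delta^2\cdot100N$. Their total variation distance is at least $0.92$. By Pinsker's inequality \cite{BLM}, the divergence is at least $2(0.92)^2>1$. Hence $N\ge B/200$.

(b) The number of jumps is now exactly Poisson. Let $k_1\ge1$ be the first integer with $P_{k_1}\le10\eps$, and choose $D$ with $P_{k_1-1}-P_D>10\eps$. On $U_D$, consider the two vectors equal to $+1$ or to $-1$ on all paths of depth at least $k_1-1$, and zero elsewhere. Their values of $x$ differ by more than $20\eps$. A local algorithm with fewer than $k_1$ visits cannot distinguish them, so $100N\ge k_1$.

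The Poisson median is at least $\tau-\log2$ \cite{Choi}. Hence $P_{\lfloor\tau\rfloor}\ge1/2>10\eps$, and $k_1>\tau$. Beyond $2k_1$ the tails at least halve at each step, so $P_{2k_1+4}\le\eps$. It follows that $K\le2k_1+4\le6k_1$.
\end{proof}

The upper and lower bounds can now be combined.

\begin{theorem}\label{main}
Let $A$ and $u$ satisfy \eqref{norm}. Algorithm 2 returns an unbiased estimate of $(e^{\beta A}u)_i$ with variance at most $\eps^2$. Its expected number of visits is
\[
O\bigl(\comp(L,i,\beta,\eps)+K\bigr),
\]
with an absolute constant. Its expected number of operations is $O(K+\log(1+\Delta))$ times this bound.

In particular, on every row class, its worst-case expected number of visits is at most an absolute constant times the sum of $K$ and the complexity of the class. The term $K$ can be dropped in this last statement if $\eps\le1/40$ and the class contains a matrix with $\beta\lambda_j=\tau$ for all $j$.
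\end{theorem}

\begin{proof}
If $g_*=g_0$, then $4^{g_*}\le4K$. Otherwise Lemma~\ref{lower}(a) applies to $g_*-1$. In both cases
\begin{equation}\label{gstar}
4^{g_*}\le\max(4K,\,800\comp),
\end{equation}
and Lemma~\ref{select} gives the bounds. The complexity of a row class is at least the value of $\comp$ for each of its members. The final assertion follows from Lemma~\ref{lower}(b).
\end{proof}

\section{Performance evaluation}\label{sec:perf}

The evaluation in this section is analytical. In each example we bound the expected number of visits of the same algorithm.

\medskip
\noindent\textbf{Example A: Arbitrary rows.}
Let $\nu$ be the number of jumps of the chain in $[0,\beta]$.

\begin{corollary}\label{corA}
Under \eqref{norm}, Algorithm 2 makes
\[
O\Bigl(\bigl(\E\sqrt{1+\nu}\,\bigr)^2\eps^{-2}+K\Bigr)=O\bigl((1+\tau)\eps^{-2}\bigr)
\]
visits in expectation, with absolute constants.
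\end{corollary}

\begin{proof}
Put $J=\E\sqrt{1+\nu}$. Lemma~\ref{path} gives $C(\theta)\le3J/\theta$, so $t_g\le3$ once $2^g\ge J/\eps$. Thus $4^{g_*}\le4\max(K,J^2\eps^{-2})$. Apply Lemma~\ref{select}, and note that $J^2\le1+\E\nu\le1+\tau$.
\end{proof}

A method that follows $\eps^{-2}$ complete trajectories makes $(1+\E\nu)\eps^{-2}$ visits. The difference matters when a stiff part of the matrix is rarely reached. Suppose that $\nu$ is of order $\tau$ with probability $\tau^{-1/2}$ and is bounded otherwise. Then the order $\sqrt\tau\,\eps^{-2}$ becomes $O(\eps^{-2}+\tau)$.

\medskip
\noindent\textbf{Example B: Rows with decaying entries.}
Here the rows may be arbitrarily long.

\begin{corollary}\label{corB}
Fix $0<p\le1$ and $\tau>0$. Consider the matrices satisfying \eqref{norm} and
\[
\beta\Bigl(\sum_{k\ne j}|a_{jk}|^p\Bigr)^{1/p}\le\tau\qquad\text{for all }j .
\]
As $\eps\to0$, the complexity of this class is $\Theta(\eps^{-2p/(2-p)})$, and Algorithm 2 attains it. For $p<1$, deterministic algorithms need $\Omega(\eps^{-p/(1-p)})$ visits. The constants depend only on $p$ and $\tau$, and both lower bounds hold for symmetric matrices.
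\end{corollary}

\begin{proof}
Integrating over the jump times gives $T_\gamma\le\prod_{l=1}^k(\beta|a_{j_{l-1}j_l}|)/k!$ at depth $k$. Hence
\[
C(\theta)\le\sum_\gamma(T_\gamma/\theta)^p\le Z\theta^{-p},\qquad Z=\sum_{k\ge0}(\tau^k/k!)^p<\infty .
\]
So $t_g\le1$ once $2^{(2-p)g}\ge Z\eps^{-p}$. Therefore $4^{g_*}\le4\max(K,(Z\eps^{-p})^{2/(2-p)})$, and Lemma~\ref{select} gives the upper bound.

For the lower bounds, let $-A$ be the Laplacian of a star with center $i$, $m$ leaves and edge weights $\tau m^{-1/p}/\beta$. Each leaf has the same coefficient $w$ in $x$. Counting only the path with one jump shows that $w\ge\tau e^{-\tau}m^{-1/p}$.

Put independent uniform signs on the leaves. Unvisited signs remain independent and uniform given the transcript. An algorithm with $N$ expected visits thus has mean square error at least $w^2(m-N)$. Taking $m$ to be a small multiple of $\eps^{-2p/(2-p)}$ forces $N\ge m/2$.

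A deterministic algorithm with $N$ visits has worst-case error at least $w(m-N)$, since the unvisited leaves may all equal $+1$ or all equal $-1$. Now take $m$ to be a small multiple of $\eps^{-p/(1-p)}$.
\end{proof}

For $p=2/3$, the order $\eps^{-2}$ is both that of \cite{AHM} and a lower bound for deterministic methods, while Algorithm 2 needs $O(\eps^{-1})$ visits. The gain of one half in the convergence order over deterministic truncation parallels the one found for linear systems in \cite{Weare}.

\medskip
\noindent\textbf{Example C: Sparse rows.}
Define
\[
F(s,\tau,\eps)=\min_{k\ge1}\Bigl\{s^{k-1}+\eps^{-2}P_k\sum_{l\ge k}P_l\Bigr\}.
\]

\begin{corollary}\label{corC}
Let $s\ge2$ be an integer, $\tau>0$ and $\eps\le1/40$. The class of matrices satisfying \eqref{norm} with at most $s$ nonzero off-diagonal entries per row has complexity $\Theta(F(s,\tau,\eps))$, with absolute constants. Algorithm 2 attains it.
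\end{corollary}

\begin{proof}
Write $H_k=\sum_{l\ge k}P_l$. By Theorem~\ref{main}, the upper bound follows once we show that $\comp\le2F$ for every member of the class.

On a lift, sum the nodes of depth less than $k$ exactly. There are at most $2s^{k-1}$ of them. The remaining probability is some $m\le P_k$. If $m\le\eps$, neglect it. Otherwise draw $\lceil m^2/\eps^2\rceil$ independent paths conditioned on having depth at least $k$, and add $m$ times the mean of $u$ at their ends. The variance is at most $\eps^2$. By \eqref{tail}, each path needs at most $H_k/m$ further visits in expectation. The total is at most $2s^{k-1}+2\eps^{-2}P_kH_k$.

For the lower bound, take the complete graph on $s+1$ indices with rates $\tau/(s\beta)$. A node of depth $l$ has $T=P_l/s^l$. Put $B=4^{g_*}$ and $\theta=\eps/\sqrt B$, so that $C(\theta)\le1600B$. By \eqref{gstar} and Lemma~\ref{lower}(b), $B=O(\comp)$. It remains to show that $F=O(B)$.

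Let $k\ge1$ be the first depth at which $T<2\theta$. Since $T$ at least halves at each step, the ancestors of depth less than $k$ contribute at most $1/3$ to \eqref{omega}. The nodes of depth less than $k$ thus have $\omega^2\le\frac32\theta^2$ and are heavy. Those of depth $k+m$ have $\omega^2\le\frac32(m+1)\theta^2$, and so $W\le2\theta\sqrt{m+1}$. Consequently
\[
1600B\ge C(\theta)\ge s^{k-1}+\frac{R}{2\theta},\qquad R=\sum_{m\ge0}\frac{P_{k+m}}{\sqrt{m+1}} .
\]
This gives $s^{k-1}=O(B)$ and $R^2=O(\eps^2B)$.

Since the tails decrease,
\[
R^2\ge\sum_{m\ge0}\frac{P_{k+m}}{\sqrt{m+1}}\sum_{l\le m}\frac{P_{k+l}}{\sqrt{l+1}}\ge\sum_{m\ge0}P_{k+m}^2 .
\]
The ratio $P_l/(P_l-P_{l+1})=\sum_{m\ge0}\tau^m\,l!/(l+m)!$ decreases with $l$, so the sequence $(P_l)$ is log-concave. Hence $P_{k+m}^2\ge P_kP_{k+2m}$, and $R^2\ge P_kH_k/2$. Therefore $F=O(B)$.
\end{proof}

Three regimes illustrate the formula. The last two follow from Stirling's formula, and logarithms are natural.
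\begin{itemize}
\item If $\tau\ge1$ and $s\ge\tau\eps^{-2}$, then $F=\Theta(\tau\eps^{-2})$. The order obtained in \cite{AHM} cannot be improved without information on the rows.
\item If $s$ and $\tau$ are fixed and $\eps\to0$, then $F=\eps^{-(1+o(1))\log s/\log\log(1/\eps)}$. Deterministic truncation of the series has the same leading exponent, and the corollary shows that no algorithm can lower it.
\item If $2\le s\le7$, $\eps=e^{-\tau}$ and $\tau\to\infty$, put $k=c\tau$ with $c\ge1$. The two terms of $F$ have exponents $c\log s$ and $2c(1-\log c)$ in $1/\eps$, which agree at $c=e/\sqrt s$. Thus $F=\eps^{-e\log s/\sqrt s+o(1)}$. For $s=2$ the exponent is about $1.33$, against $2$ for sampling and $e\log2\approx1.88$ for truncation at depth $k$ with $P_k\le\eps$.
\end{itemize}

\section{Conclusion}\label{sec:concl}

We have replaced the bound $O(\eps^{-2})$ of \cite{AHM} by one that is optimal in row accesses on every row class, up to an absolute constant factor and the additive term $K$. The estimator is unbiased and needs no time step. Its walkers are independent, so they can be run in parallel.

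The result has limits. The error scale $e^{\beta\mu}\|u\|_\infty$ is that of the underlying probabilistic representation, and we have not reduced it. The general lower bound uses nonsymmetric matrices of large dimension. It does not exclude faster methods for symmetric matrices or for a fixed grid, where many paths end at the same index. Optimality is proved for visits only: the operation count has an extra factor, so plain simulation is cheaper on inputs where no visits are saved. A floating-point implementation would also need a stable evaluation of the convolutions in \eqref{series}, for example as in \cite{McCurdy}. A natural next question is whether a constant-factor result like Theorem~\ref{main} holds when both the matrix and its lifts are required to be symmetric.

\end{document}
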